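\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\SO}{\mathsf{SO(3)}}
\newcommand{\Sph}{\mathsf{S}}
\renewcommand{\Re}{\mathbb{R}}
\newcommand{\err}{\mathbf{e}}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}

\title{\LARGE \bf An Elementary Proof of Local Exponential Tracking\\
for a Quadrotor UAV on a Taut Tether}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
This paper gives a short proof of Lee's theorem that a geometric controller
makes a tethered quadrotor track both the direction and the tension of its
taut tether. In a frame that turns with the desired direction, and after one
rescaling, the tracking errors obey a constant stable linear system with a
small remainder. One application of Gr\"onwall's inequality then replaces two
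Lyapunov functions and a singular perturbation theorem. For bounded commands
along which the commanded attitude is uniformly nonsingular, this yields local
exponential stability for all positive gains, whereas the original theorem
requires a sufficiently fast attitude loop.
\end{abstract}

\section{Introduction}

A quadrotor unmanned aerial vehicle (UAV) produces thrust along a single body
axis, so it must rotate in order to redirect that force. When it is tied to
the ground by a taut tether, the thrust has two tasks: its component across
the tether steers the vehicle, and its component along the tether sets the
tension.

Lee~\cite{Lee15} designed a coordinate-free controller for both tasks. The
main stability theorem of that work~\cite[Proposition~2]{Lee15} covers the
coupled motion of the tether and the attitude. It states that the tracking
errors are exponentially stable, and that the tension error tends to zero,
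once a parameter $\epsilon$ in the attitude gains is small enough. Its proof
combines a Lyapunov function with a tuned cross term on the
two-sphere~\cite{Wu12}, a second one on the rotation
group~\cite{LLM10,LSK13}, and a singular perturbation
theorem~\cite[Theorem~9.3]{Kha96}, which in turn rests on converse Lyapunov
theory.

Other arguments have been developed for related systems. These include a
composite Lyapunov function for a suspended payload~\cite{GLL14}, a
small-gain analysis for a tethered quadrotor with a fixed set
point~\cite{NNG19}, and a recent streamlined cascade proof for an untethered
vehicle~\cite{Lop25}. However, the first two place conditions on the gains,
the third concerns a different controller built on sliding variables, and all
three construct Lyapunov functions for the individual loops. Linearizing
along the trajectory as in~\cite{WS15} leads to a time-varying system, whose
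stability cannot in general be read from eigenvalues.

This paper shows that eigenvalues are enough for Lee's controller. To first
order, time enters the error dynamics in only two ways: through a rigid
rotation of the tether errors, and through a one-way coupling from the
attitude to the tether. A moving frame removes the first, and a change of
scale makes the second as small as we wish. What is left is a set of
uncoupled damped oscillators.

The individual tools are known. The moving frame is the horizontal lift of
the desired direction, and such lifts are used for control design
in~\cite{HGM22,WK24}. The attitude error equations and the idea of bounding
the thrust error by the attitude error go back to~\cite{LLM10}, and the
one-way coupling is also exploited in~\cite{Lop25}. Rescaling is a standard
device for triangular systems, and the last step is the classical proof of
stability by first approximation~\cite[Chapter~13]{CL55}. Every identity and
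estimate on the closed loop is derived below.

In summary, for bounded commands with a uniformly nonsingular commanded
attitude, we obtain (i) a self-contained proof of Lee's theorem with no
Lyapunov function and no separation of time scales, (ii) its extension to
every $\epsilon>0$, and (iii) a decay rate read from four quadratic
polynomials. Like the original, the result is local. The separate proposition
of~\cite{Lee15} on a flexible tether is discussed briefly in Section~IV.

\section{Dynamics of a Tethered Quadrotor UAV}

We use the single-link model of~\cite{Lee15}. The vehicle has mass $m$ and
symmetric positive-definite inertia matrix $J$. The tether has length $l$,
and the gravitational acceleration is $ge_3$, where $e_1,e_2,e_3$ is the
standard basis. We write $\hat xy=x\times y$, and $\vee$ is the inverse of
$x\mapsto\hat x$. Matrices carry the spectral norm, so
$\norm{\hat x}=\norm{x}$.

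Let $q\in\Sph^2$ be the direction of the tether and $\omega\perp q$ its
angular velocity. Let $R\in\SO$ be the attitude and $\Omega$ the body angular
velocity. Under a thrust $F$ and a moment $M$, the motion and the tension $T$
satisfy
\begin{gather}
\dot q=\omega\times q,\qquad
\dot\omega=\alpha\,q\times e_3+\beta\,q\times F,\label{eq:link}\\
\dot R=R\hat\Omega,\qquad
J\dot\Omega+\Omega\times J\Omega=M,\label{eq:att}\\
T=mg\,q\cdot e_3+ml\norm{\omega}^2+q\cdot F,\label{eq:T}
\end{gather}
where $\alpha,\beta>0$ are physical constants whose values play no role. The
thrust is $F=-fRe_3$, and the inputs are $f\in\Re$ and $M\in\Re^3$.

\section{Stability Analysis for Taut Tether}

\subsection{Problem Formulation}

The commands are a direction $q_d(t)\in\Sph^2$, a tension $T_d(t)$, and a
heading $b_{1_d}(t)\in\Sph^2$, all smooth for $t\ge0$. Write
$\dot q_d=\omega_d\times q_d$ with $\omega_d\perp q_d$. The tether errors are
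\begin{align}
e_q=q_d\times q,\qquad
e_\omega=\omega-\omega_d+(q\cdot\omega_d)q.\label{eq:err}
\end{align}
Both are normal to $q$. Since $\hat q^2=qq^T-I$, the second equals
$\omega+\hat q^2\omega_d$, as in~\cite{Lee15}.

\begin{assump}\label{as:bdd}
The functions $\omega_d$, $\dot\omega_d$ and $T_d$ are bounded.
\end{assump}

Such bounds are left implicit in~\cite{Lee15}, where the singular
perturbation theorem requires bounds that are uniform in time. Section~III-D
shows that the theorem is false if they are simply omitted.

\subsection{Simplified Dynamic Model}

For gains $k_q,k_\omega>0$, the force commanded in~\cite{Lee15} is
\begin{align}
u&=(T_d-mg\,q\cdot e_3-ml\norm{\omega}^2)\,q\nonumber\\
&\quad-\beta^{-1}q\times(a-\alpha\,q\times e_3),\label{eq:u}\\
a&=-k_qe_q-k_\omega e_\omega-(q\cdot\omega_d)\dot q
-\hat q^2\dot\omega_d.\label{eq:a}
\end{align}
Let $\Delta=F-u$ be the thrust error. Because $a-\alpha\,q\times e_3$ is
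normal to $q$, equations \eqref{eq:link} and \eqref{eq:T} become
\begin{align}
\dot\omega=a+\beta\,q\times\Delta,\qquad
T-T_d=q\cdot\Delta.\label{eq:cl}
\end{align}
The simplified model ignores the attitude and sets $F=u$.

Let $-\sigma_q$ be the largest real part of a root of $s^2+k_\omega s+k_q$. A
quadratic with positive coefficients has its roots in the open left
half-plane, so $\sigma_q>0$.

\begin{prop}\label{prop:simple}
Suppose that $\omega_d$ is bounded and $F=u$. Then $T=T_d$ at all times, and
the equilibrium $(e_q,e_\omega)=(0,0)$ with $q=q_d$ is locally exponentially
stable, with any rate $\sigma\in(0,\sigma_q)$.
\end{prop}
\begin{proof}
This is shown in Appendix~B.
\end{proof}

\subsection{Full Dynamic Model}

In the full model, $u$ determines the commanded attitude
$R_c=[\,b_2\times b_3,\ b_2,\ b_3\,]$, where
\begin{align*}
b_3=-\frac{u}{\norm{u}},\qquad
b_2=\frac{b_3\times b_{1_d}}{\norm{b_3\times b_{1_d}}}.
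\end{align*}
With $E=R_c^TR$ and $\Omega_c=(R_c^T\dot R_c)^\vee$, the attitude errors are
\begin{align*}
e_R=\tfrac12(E-E^T)^\vee,\qquad e_\Omega=\Omega-E^T\Omega_c.
\end{align*}
For $k_R,k_\Omega,\epsilon>0$, the inputs of~\cite{Lee15} are
\begin{align}
f&=-u\cdot Re_3,\label{eq:f}\\
M&=-\frac{k_R}{\epsilon^2}e_R-\frac{k_\Omega}{\epsilon}e_\Omega
+\Omega\times J\Omega\nonumber\\
&\quad-J(\hat\Omega E^T\Omega_c-E^T\dot\Omega_c).\label{eq:M}
\end{align}
Derivatives of $R_c$ are taken along the actual motion. Thus $R_c$ depends on
$(t,q,\omega)$, $\Omega_c$ depends also on $R$, and $\dot\Omega_c$ depends
also on $R$ and $\Omega$. The closed loop is therefore a smooth differential
equation wherever $R_c$ is defined, that is, wherever
$u\times b_{1_d}\ne0$.

That $R_c$ is defined near the desired motion is taken for granted
in~\cite{Lee15}. We make this explicit. Let $u_d(t)$ be the value of $u$ at
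$(q,\omega)=(q_d,\omega_d)$.

\begin{assump}\label{as:reg}
$\inf_{t\ge0}\norm{u_d(t)\times b_{1_d}(t)}>0$.
\end{assump}

Put $\err=(e_q,e_\omega,e_R,e_\Omega)\in\Re^{12}$. This vector can also
vanish when $q=-q_d$ or when $E$ is a half-turn. To single out the desired
equilibrium, let $D$ be its neighborhood in which the angle between $q$ and
$q_d$ and the rotation angle of $E$ are both less than $\pi/2$. Finally, let
$J_1,J_2,J_3$ be the eigenvalues of $J$, and let $-\sigma_R<0$ be the largest
real part of a root of the three quadratics $J_is^2+k_\Omega s+k_R$.

\begin{prop}\label{prop:full}
Apply the inputs \eqref{eq:f}, \eqref{eq:M} to
\eqref{eq:link}--\eqref{eq:T}, with arbitrary positive
$k_q,k_\omega,k_R,k_\Omega,\epsilon$. Suppose that Assumption~\ref{as:bdd}
holds, and let $0<\sigma<\min\{\sigma_q,\sigma_R/\epsilon\}$. There are
$c,\rho>0$ such that every solution starting in $D$ at a time $t_0\ge0$ with
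$\norm{\err(t_0)}<\rho$ satisfies
\begin{align}
\norm{\err(t)}+|T(t)-T_d(t)|
\le c\,\norm{\err(t_0)}\,e^{-\sigma(t-t_0)}\label{eq:main}
\end{align}
for as long as it exists. If Assumption~\ref{as:reg} also holds, $\rho$ can
be chosen so that these solutions exist for all $t\ge t_0$. The zero
equilibrium of the errors is then locally exponentially stable, and
$T-T_d\to0$.
\end{prop}
\begin{proof}
Appendix~A derives the error dynamics, and Appendix~B estimates their
solutions.
\end{proof}

In particular, \cite[Proposition~2]{Lee15} holds with no upper threshold on
$\epsilon$. The constants $c$ and $\rho$ depend on the gains, including
$\epsilon$, but not on $t_0$.

\subsection{Examples}

Neither example is used in the proofs. In both, $q_d=-e_3$, $b_{1_d}=e_1$,
and $J=\mathrm{diag}[0.0043,0.0043,0.0103]$ is the inertia matrix used
in~\cite{Lee15}. Then $u_d=-(T_d+mg)e_3$, so Assumption~\ref{as:reg} holds
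whenever $T_d\ge0$.

\subsubsection{A slow attitude loop}
Take $T_d=5$, $k_q=9$, $k_\omega=6$, $k_R=k_\Omega=0.0103$ and $\epsilon=1$.
The tether has a double root at $-3$, and the attitude roots are
approximately $-1.20\pm0.98i$ and $-0.50\pm0.87i$. Every attitude mode is
slower than the tether modes, yet Proposition~\ref{prop:full} gives local
exponential stability with any rate below $1/2$.

\subsubsection{An unbounded command}
Take $T_d=e^{t^2}$ and any positive gains. By \eqref{eq:E} and \eqref{eq:eW}
below, there are arbitrarily small nonzero attitude errors of the form
$E=\exp(\theta\hat e_1)$, with
\begin{align*}
J_1\ddot\theta=-\epsilon^{-2}k_R\sin\theta
-\epsilon^{-1}k_\Omega\dot\theta.
\end{align*}
Suppose that $\err\to0$ and $T-T_d\to0$ along such a solution. We have
$u=T_dq+O(1)$, $\norm{\Delta}=\norm{u}|\sin\theta|$ and
$u\cdot\Delta=-\norm{\Delta}^2$. Hence \eqref{eq:cl} gives
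$T-T_d=-T_d\sin^2\theta+o(1)$, and so $\theta=O(e^{-t^2/2})$. Since
$\ddot\theta$ is bounded, Taylor's formula with step $e^{-t^2/4}$ gives
$\dot\theta=O(e^{-t^2/4})$. But a nonconstant solution of a Lipschitz
equation cannot approach an equilibrium faster than every exponential. Thus
Assumption~\ref{as:bdd} cannot be dropped.

\section{Stability Analysis for Flexible Tether}

The remaining proposition of~\cite{Lee15} is independent of the main theorem.
It concerns a chain of links with directions $q_j$ and total length $L$,
driven by a freely assignable force $u$. The position of the vehicle obeys an
equation of the form $\ddot x=-\mathcal F-\mathcal Bu$, where the vector
$\mathcal F$ and the matrix $\mathcal B$ depend on the state of the chain.
Given $\gamma>0$ and a target $x_f$, set
\begin{gather*}
y_d=e^{-\gamma t}x(0)+(1-e^{-\gamma t})x_f,\qquad e_x=x-y_d,\\
u=-\mathcal B^{-1}(\mathcal F-k_xe_x-k_{\dot x}\dot e_x+\ddot y_d).
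\end{gather*}
Here critical damping replaces the energy estimate of~\cite{Lee15}.

\begin{prop}\label{prop:flex}
Suppose that $d=L-\max\{\norm{x(0)},\norm{x_f}\}>0$. Choose
$\kappa>\norm{\dot e_x(0)}/d$, $k_x=\kappa^2$ and $k_{\dot x}=2\kappa$. For
as long as the solution exists with $\mathcal B$ invertible, $\norm{x(t)}<L$
and $(e_x,\dot e_x)$ obeys an exponentially stable linear equation.
\end{prop}
\begin{proof}
This is shown in Appendix~C.
\end{proof}

The statement in~\cite{Lee15} is for all $t\ge0$, under the hypothesis that
$\mathcal B$ is invertible whenever $\norm{x}<L$. We neither adopt that
hypothesis nor claim existence for all time. Each term of $\mathcal B$
in~\cite[(30)]{Lee15} ends in a factor $\hat q_j^2$, so $\mathcal Bq_1=0$ for
a chain folded along a line.

\appendix

\subsection{Error Dynamics}

\subsubsection{Tether}
Put $w=e_\omega\times q$. By \eqref{eq:err} and $e_\omega\perp q$,
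\begin{align*}
\dot q=\omega_d\times q+w,\qquad q\times w=e_\omega,\qquad
\norm{w}=\norm{e_\omega}.
\end{align*}
Differentiate \eqref{eq:err}. The Jacobi identity gives the first line below,
and \eqref{eq:a}, \eqref{eq:cl} give the second:
\begin{align*}
\dot e_q&=\omega_d\times e_q+q_d\times w,\\
\dot e_\omega&=-k_qe_q-k_\omega e_\omega+\beta\,q\times\Delta
+(\omega_d\cdot w)q.
\end{align*}
Since $\omega_d\times e_\omega=\omega_d\times(q\times w)
=(\omega_d\cdot w)q-(\omega_d\cdot q)w$ and $\omega_d\cdot q_d=0$, these read
\begin{align}
\dot e_q-\omega_d\times e_q&=e_\omega+r_1,\label{eq:eq}\\
\dot e_\omega-\omega_d\times e_\omega
&=-k_qe_q-k_\omega e_\omega+r_2,\label{eq:ew}
\end{align}
where
\begin{align*}
r_1=(q_d-q)\times w,\quad
r_2=\big(\omega_d\cdot(q-q_d)\big)w+\beta\,q\times\Delta.
\end{align*}

\subsubsection{Attitude}
From $E^T\hat\Omega_cE=(E^T\Omega_c)^\wedge$ we get
\begin{align}
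\dot E=E\hat\Omega-\hat\Omega_cE=E\hat e_\Omega.\label{eq:E}
\end{align}
As $\hat e_\Omega E^T\Omega_c=\hat\Omega E^T\Omega_c$, it follows that
$\dot e_\Omega=\dot\Omega+\hat\Omega E^T\Omega_c-E^T\dot\Omega_c$. Taking the
skew-symmetric part of \eqref{eq:E}, and using \eqref{eq:att} and
\eqref{eq:M}, we obtain
\begin{align}
\dot e_R&=e_\Omega+r_3,\label{eq:eR}\\
J\dot e_\Omega&=-\epsilon^{-2}k_Re_R
-\epsilon^{-1}k_\Omega e_\Omega,\label{eq:eW}
\end{align}
where $\hat r_3$ is the skew-symmetric part of $(E-I)\hat e_\Omega$.

\subsubsection{Size of the remainders}
If $\phi$ is the angle between $q$ and $q_d$, then $\norm{e_q}=\sin\phi$ and
$\norm{q-q_d}=2\sin(\phi/2)$. The same formulas express $\norm{e_R}$ and
$\norm{E-I}$ through the rotation angle of $E$. Hence, in $D$,
\begin{align}
\norm{q-q_d}\le2\norm{e_q},\qquad
\norm{E-I}\le2\norm{e_R}.\label{eq:chord}
\end{align}
By \eqref{eq:f}, $F$ is the multiple of $Re_3$ nearest to
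$u=-\norm{u}R_ce_3$. Comparing it with the multiple $-\norm{u}Re_3$ shows
that, in $D$,
\begin{align}
\norm{\Delta}\le\norm{u}\,\norm{E-I}
\le2\norm{u}\,\norm{e_R}.\label{eq:Delta}
\end{align}

\subsection{Proof of Propositions \ref{prop:simple} and \ref{prop:full}}

\subsubsection{Change of variables}
Define $Q(t)\in\SO$ by $\dot Q=\hat\omega_dQ$ and $Q(0)=I$. Then
$\frac{d}{dt}(Q^Ty)=Q^T(\dot y-\omega_d\times y)$ for any curve $y$. For a
constant $\delta\in(0,\frac12]$ to be chosen below, put
\begin{align*}
z=(Q^Te_q,\ Q^Te_\omega,\ e_R/\delta,\ e_\Omega/\delta),
\end{align*}
so that $\norm{\err}\le\norm{z}\le\norm{\err}/\delta$. Equations
\eqref{eq:eq}, \eqref{eq:ew}, \eqref{eq:eR} and \eqref{eq:eW} become
\begin{align*}
\dot z=Az+r,\qquad r=(Q^Tr_1,\ Q^Tr_2,\ r_3/\delta,\ 0),
\end{align*}
where $A$ is block diagonal with blocks
\begin{align*}
\begin{bmatrix}0&I\\-k_qI&-k_\omega I\end{bmatrix},\qquad
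\begin{bmatrix}0&I\\
-\frac{k_R}{\epsilon^2}J^{-1}&-\frac{k_\Omega}{\epsilon}J^{-1}
\end{bmatrix}.
\end{align*}
This matrix depends on neither $t$ nor $\delta$. Diagonalizing $J$ shows that
its eigenvalues are the roots of $s^2+k_\omega s+k_q$ and of
$J_i(\epsilon s)^2+k_\Omega(\epsilon s)+k_R$. So we may fix $\lambda$ with
$\sigma<\lambda<\min\{\sigma_q,\sigma_R/\epsilon\}$, and $K\ge1$ with
$\norm{e^{At}}\le Ke^{-\lambda t}$ for $t\ge0$.

\subsubsection{Decay}
By Assumption~\ref{as:bdd} and \eqref{eq:err}--\eqref{eq:a}, there are
constants $B,U$ such that $\norm{\omega_d}\le B$, and $\norm{u}\le U$
whenever $\norm{e_\omega}\le1$. Let $N$ be the part of $D$ where
$\norm{z}<\delta$. In $N$ we have $\norm{\err}\le\delta$ and
$\norm{e_R}\le\delta\norm{z}$, so \eqref{eq:chord} and \eqref{eq:Delta} give
\begin{gather*}
\norm{r_1}\le2\delta\norm{z},\qquad
\norm{r_3}/\delta\le2\delta\norm{z},\\
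\norm{r_2}\le2(B+\beta U)\,\delta\norm{z}.
\end{gather*}
Thus $\norm{r}\le C\delta\norm{z}$, where $C=2(2+B+\beta U)$. Choose $\delta$
so small that $KC\delta\le\lambda-\sigma$.

While the solution stays in $N$, variation of constants shows that
$v(t)=e^{\lambda(t-t_0)}\norm{z(t)}$ satisfies
\begin{align*}
v(t)\le K\norm{z(t_0)}+KC\delta\int_{t_0}^tv(\tau)\,d\tau.
\end{align*}
Gr\"onwall's inequality gives $v(t)\le K\norm{z(t_0)}e^{KC\delta(t-t_0)}$,
and therefore
\begin{align}
\norm{z(t)}\le K\norm{z(t_0)}\,e^{-\sigma(t-t_0)}.\label{eq:decay}
\end{align}
Take $\rho=\delta^2/K$. If $\norm{\err(t_0)}<\rho$, then
$K\norm{z(t_0)}<\delta$, and the solution starts in $N$. Since $\norm{z}\ge1$
on the boundary of $D$, a first exit from $N$ would require
$\norm{z}=\delta$, which \eqref{eq:decay} rules out. So \eqref{eq:decay}
holds for as long as the solution exists. By \eqref{eq:cl} and
\eqref{eq:Delta}, $|T-T_d|\le2U\norm{\err}$. This proves \eqref{eq:main} with
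$c=(1+2U)K/\delta$.

\subsubsection{Existence for all time}
The force $u$ is a polynomial in $(q,\omega)$ with bounded coefficients. In
$N$, both $q-q_d$ and $\omega-\omega_d$ are $O(\delta)$, by \eqref{eq:chord}
and \eqref{eq:err}. Hence $u-u_d=O(\delta)$ uniformly in $t$. Under
Assumption~\ref{as:reg}, we may therefore choose $\delta$ above so that
$\norm{u\times b_{1_d}}$ has a positive lower bound in $N$. On a bounded time
interval, $(t,q,\omega,R)$ then stays in a compact set on which $\Omega_c$ is
continuous, so $\Omega=e_\Omega+E^T\Omega_c$ is bounded as well. The solution
thus extends to all $t\ge t_0$, which completes the proof of
Proposition~\ref{prop:full}.

For Proposition~\ref{prop:simple}, set $\Delta=0$ and delete the attitude
components from $z$, $A$, $r$ and $D$. The first two steps apply with
$C=2(1+B)$. The solution exists for all time because $(q,\omega)$ stays
bounded, and \eqref{eq:cl} gives $T=T_d$.

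\subsection{Proof of Proposition \ref{prop:flex}}

The closed loop satisfies $\ddot e_x+2\kappa\dot e_x+\kappa^2e_x=0$, whose
characteristic polynomial has a double root at $-\kappa$. Since $e_x(0)=0$,
we have $e_x(t)=te^{-\kappa t}\dot e_x(0)$, so
$\norm{e_x}\le\norm{\dot e_x(0)}/\kappa<d$. As $y_d$ is a convex combination
of $x(0)$ and $x_f$, we also have $\norm{y_d}\le L-d$. Hence $\norm{x}<L$.

\end{document}
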